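# Approximating the Norm of a Fermionic Hamiltonian via Grothendieck-Type Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

The operator norm of a polynomial in $n$ Majorana operators generalizes the cut-norm of a matrix. We show that for Hermitian polynomials of degree at most four, with arbitrary coefficients, this norm can be approximated within an absolute constant factor in deterministic polynomial time. From degree five on, every constant factor is NP-hard. For homogeneous quartic polynomials, a quantum polynomial time algorithm also prepares a state whose energy is, in absolute value, a constant fraction of the norm.

Both algorithms rest on a Grothendieck-type inequality for fermions. Its proof begins with a second inequality, valid in every degree $d$. Up to a factor depending only on $d$, the norm of a sum of squares of homogeneous Hermitian polynomials of degree $d$ is determined by the norms of their contractions of even degree.

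## 1 Introduction

*Majorana operators* are Hermitian matrices $\gamma_1,\dots,\gamma_n$ satisfying $\gamma_i\gamma_j+\gamma_j\gamma_i=2\delta_{ij}$. We take $n$ even, so that they generate the matrices of order $2^{n/2}$. Every Hamiltonian of fermions with two-body interactions, such as that of the electrons of a molecule in a finite basis, is a polynomial of degree at most four in these operators. If its constant term is removed, its operator norm is within a factor 2 of the width of its spectrum on the full Fock space.

Let FERMIONIC NORM be the problem of computing $\|H\|$ from the coefficients of a Hermitian polynomial $H$. In degree four it contains the cut-norm problem, for which Alon and Naor [2] obtained a constant factor approximation from Grothendieck's Inequality. They expected their method to reach other problems in which positive and negative terms cancel. Here we show that FERMIONIC NORM has a constant factor approximation up to degree four and, unless $P=NP$, in no higher degree.

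Let $\Lambda^d$ be the space of real antisymmetric tensors of order $d$ on $\mathbb R^n$, and let $\mathrm{Alt}$ be the orthogonal projection onto it. We write $|T|$ for the Euclidean norm of a tensor, $T(\Gamma)$ for the contraction of its first indices with a tensor $\Gamma$, and $T_j=T(e_j)$. The homogeneous Hermitian polynomials of degree $d$ are
$$\gamma(T)=\mathrm i^{\lfloor d/2\rfloor}\sum T_{j_1\dots j_d}\gamma_{j_1}\cdots\gamma_{j_d},\qquad T\in\Lambda^d .$$
A *state* is a positive linear functional $\varphi$ with $\varphi(1)=1$. The symbols $\lesssim$ and $\asymp$ hide positive constants that depend only on the degree.

For $J\in\Lambda^4$ consider the two programs
$$\alpha(J)=\max\Big|\sum_s\langle J,G_s\otimes G_s\rangle\Big|\quad\text{subject to}\quad G_s\in\Lambda^2,\ \ \sum_sG_sG_s^T\preceq I,\tag{1}$$
$$\beta(J)=\max\ \langle J,\Gamma\rangle\quad\text{subject to}\quad \Gamma\in\Lambda^4,\ \ |\Gamma(u)|\le|u|\ \text{ for all }u\in\mathbb R^n.\tag{2}$$
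For each choice of sign, (1) is a semidefinite program in the variable $\sum_s G_s\otimes G_s$. Program (2) is semidefinite too, as its constraint bounds the norm of an $n$ by $n^3$ matrix. Our fermionic Grothendieck inequality (Theorem 4.5) is
$$\|\gamma(J)\|\asymp\alpha(J)+\beta(J)\qquad\text{for all $n$ and all }J\in\Lambda^4.\tag{3}$$

The natural counterparts of sign vectors in this setting are the Gaussian states. Bravyi, Gosset, König and Temme [5] used them to approximate the largest eigenvalue of a traceless two-body Hamiltonian within $O(n\log n)$. Parekh [15] recently obtained improved guarantees by bounding this eigenvalue in terms of the Gaussian optimum and the Frobenius norm. Constant ratios are known for special classes, such as sparse Hamiltonians [11] and those with classical interactions [18].

Gaussian states cannot give a constant ratio in general, since for random $J$ they lose a factor of order $\sqrt n$. Hastings and O'Donnell [10] obtained constant factor upper and lower certificates for random $J$, and raised the possibility that degree four is exceptionally tractable. Theirs is the work closest to ours. We know of no published constant factor guarantee for arbitrary coefficients.

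The upper bound in (3) starts from a result that holds in every degree (Theorem 3.5). For $T^1,\dots,T^r\in\Lambda^d$,
$$\Big\|\sum_s\gamma(T^s)^2\Big\|^{1/2}\asymp\ \max\Big\|\gamma\Big(\sum_sT^s(\Gamma^s)\Big)\Big\|.\tag{4}$$
The maximum is over $0\le k\le d$ with $d-k$ even, and over tensors $\Gamma^s$ of order $k$ with $\sum_s|\Gamma^s|^2=1$. The constants depend on neither $n$ nor $r$. In particular, (4) reduces every odd degree to the even degrees below it.

The idea behind (4) is that polynomials of low degree which are much larger than their gradients can be copied almost perfectly. Averaging two copies shrinks the gradients, so the copying can be repeated indefinitely with summable losses. In the limit the polynomials commute.

The lower bound in (3) needs two rounding procedures. For (1) we use the truncation method of [2], in the matrix form of Naor, Regev and Vidick [14]. For (2) we use auxiliary Majorana operators, as in [10]. Arbitrary coefficients may involve many scales, and the new point is to process these in an order that makes the harmful terms vanish.

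Section 2 contains the hardness result. Section 3 proves (4), and Section 4 proves (3) and describes the algorithms. Section 5 contains remarks and open problems.

## 2 Hardness of approximation

We often enlarge the algebra by further Majorana operators, which anticommute with the old ones. This does not change norms. Neither does replacing $\gamma=(\gamma_1,\dots,\gamma_n)$ by another Majorana system, such as $t\gamma+\sqrt{1-t^2}\,\eta$ for a new system $\eta$.

Let $E$ be the unital positive map that deletes all monomials containing a new generator. The normalized trace $\mathrm{tr}$ of a polynomial is its constant term, and $\|Y\|_2^2=\mathrm{tr}(Y^*Y)$. Thus $\|\gamma(T)\|_2^2=d!\,|T|^2$. The usual trace of a real matrix is denoted by $\mathrm{Tr}$.

**Lemma 2.1** *If $H=H_0+\dots+H_d$ is the decomposition of $H$ into homogeneous parts, then $\|H\|\asymp\max_k\|H_k\|$. A homogeneous Hermitian polynomial can be converted efficiently into one of any fixed higher degree with the same norm.*

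**Proof:** For $|t|\le1$, the operator $\sum_kt^kH_k=E\,H(t\gamma+\sqrt{1-t^2}\,\eta)$ has norm at most $\|H\|$. Interpolation at $d+1$ points gives the first claim. For the second, multiply by a monomial in new generators and by a suitable power of $\mathrm i$. $\Box$

The operators $x_j=\mathrm i\gamma_{2j-1}\gamma_{2j}$ commute, and their joint eigenvalues are all the sign vectors. Hence $\max\sum a_{ij}x_iy_j$ over signs is the norm of a quartic polynomial. By [2], FERMIONIC NORM in degree four contains the cut-norm problem and is MAX SNP hard.

**Proposition 2.2** *For every fixed $d\ge5$, it is NP-hard to approximate FERMIONIC NORM in degree $d$ within any constant factor.*

**Proof:** Consider $m$ linear equations modulo 2, each in three distinct variables, written multiplicatively. Let $p(x)$ be the number of satisfied equations minus the number of violated ones. This is a multilinear cubic form. By Håstad's theorem [9], for every $\epsilon>0$ it is NP-hard to distinguish $\max|p|\ge m/2$ from $\max|p|\le\epsilon m$.

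Suppose that $x_k$ occurs in $m_k\ge1$ equations. With new generators $\sigma_k$, put $H=\sum_k\sigma_k\,\partial_kp(x)/\sqrt{m_k}$. This is a Hermitian polynomial of degree five, and $H^2=\sum_k(\partial_kp)^2/m_k$.

In the first case, Cauchy–Schwarz and the identity $\sum_kx_k\partial_kp=3p$ give $\|H\|^2\ge3m/4$. In the second case,
$$\|H\|^2\le\max_x\sum_k|\partial_kp(x)|=\max_{x,z}\frac{d}{dt}\,p(x+tz)\Big|_{t=0}\lesssim\epsilon m,$$
where $x,z$ range over sign vectors. The last step holds because the cubic $t\mapsto p(x+tz)$ is bounded by $8\epsilon m$ on $[-1,1]$. Higher degrees follow from Lemma 2.1. $\Box$

## 3 Sums of squares in every degree

A *family of degree $d$* is a finite sequence $X=(X_s)$ with $X_s=\gamma(T^s)$ and $T^s\in\Lambda^d$. Its *gradient* is the family $\nabla X=(\gamma(T^s_j))_{s,j}$ of degree $d-1$. Put
$$\mathrm{col}(X)=\Big\|\sum_sX_s^2\Big\|^{1/2},\qquad \mathrm{lin}(X)=\max_{|u|=1}\Big\|\sum_su_sX_s\Big\|,$$
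with $u$ real. The first quantity is the norm of the column with entries $X_s$, so $\mathrm{lin}(X)\le\mathrm{col}(X)$. For a state $\omega$ and a sequence of operators $Y=(Y_s)$, define the Hilbertian seminorm $\|Y\|_\omega^2=\sum_s\omega(Y_s^*Y_s)$.

### 3.1 Splitting the generators

**Lemma 3.1** *We have $\mathrm{col}(\nabla X)\le\mathrm{col}(X)$. If $\varphi$ is a state on the algebra of $\gamma$, $\omega=\varphi\circ E$, and $t^2+t'^2=1$, then*
$$\|X(t\gamma+t'\eta)-t^dX(\gamma)\|_\omega\lesssim\mathrm{col}(\nabla X).\tag{5}$$

**Proof:** By antisymmetry, there are phases $z_k$, with $z_0=1$, such that
$$X_s(t\gamma+t'\eta)=\sum_{k=0}^d\binom dk t^{d-k}t'^kD_{s,k},\qquad D_{s,k}=z_k\sum_{j_1,\dots,j_k}\eta_{j_1}\cdots\eta_{j_k}\gamma(T^s_{j_1\dots j_k}).$$
The operator $E\sum_sD_{s,k}^*D_{s,k}$ is $k!$ times the sum of the squares of the members of $\nabla^kX$.

The column $X(\gamma\cos\vartheta+\eta\sin\vartheta)$ is a trigonometric polynomial of degree $d$ with constant norm $\mathrm{col}(X)$. By Bernstein's inequality, its derivative at $0$, which is $d(D_{s,1})_s$, has norm at most $d\,\mathrm{col}(X)$. Applying $E$ gives the first claim.

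Consequently $\mathrm{col}(\nabla^kX)\le\mathrm{col}(\nabla X)$ for all $k\ge1$, and (5) follows from the expansion. $\Box$

**Lemma 3.2** *If $d$ is odd, then $\mathrm{col}(X)\lesssim\mathrm{col}(\nabla X)$.*

**Proof:** Choose $\varphi$ with $\|X\|_\varphi=\mathrm{col}(X)$, and let $a=(\gamma+\eta)/\sqrt2$ and $b=(\gamma-\eta)/\sqrt2$. The operators $X_s(a)$ and $X_s(b)$ anticommute, so
$$\|X(a)-X(b)\|_\omega^2=\|X(a)\|_\omega^2+\|X(b)\|_\omega^2.$$
By (5), both $X(a)$ and $X(b)$ are within $O(\mathrm{col}(\nabla X))$ of $2^{-d/2}X(\gamma)$. The claim follows. $\Box$

### 3.2 Doubling

In even degree, splitting produces commuting copies of $X$, but they are smaller than the original. The next lemma restores their size. It uses the recovery map of Accardi and Cecchini [1] and Petz [16].

**Lemma 3.3** *Let $\mathcal A,\mathcal B,\mathcal C$ be commuting unital $*$-subalgebras of a matrix algebra, containing sequences $A,B,C$ of Hermitian elements, respectively. Suppose that $\sum_sA_s^2\preceq1$, and that for some state $\omega$ and $0<\delta\le1$,*
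$$\|A\|_\omega\ge1-\delta,\qquad\|A-B\|_\omega\le\delta,\qquad\|A-C\|_\omega\le\delta.$$
*Then some state $\psi$ on $\mathcal A\otimes\mathcal A$ satisfies $\psi(\sum_sA_s\otimes A_s)\ge1-O(\sqrt\delta)$.*

**Proof:** By continuity we may assume that $\omega$ is faithful. Let $R\in\mathcal B$ be positive definite, with $\omega(Y)=\mathrm{tr}(R^2Y)$ for $Y\in\mathcal B$. Define a unital map $\Phi:\mathcal A\to\mathcal B$ by
$$\mathrm{tr}(R\,\Phi(Z)\,RY)=\omega(ZY)\qquad\text{for all }Y\in\mathcal B.$$
For $Z_i\in\mathcal A$, $Y_i\in\mathcal B$ and $F=\sum_iZ_iY_i$, we have
$$\sum_{i,j}\mathrm{tr}\big(Y_i^*R\,\Phi(Z_jZ_i^*)\,RY_j\big)=\omega(FF^*)\ge0.$$
Thus $\Phi$ is completely positive on the opposite algebra of $\mathcal A$. Define $\Phi':\mathcal A\to\mathcal C$ in the same way. An algebra and its opposite have the same positive elements, so
$$\psi(Z\otimes Z')=\omega(\Phi(Z)\Phi'(Z'))$$
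defines a state on $\mathcal A\otimes\mathcal A$.

Put $L_s=\Phi(A_s)$. Kadison's inequality $\Phi(A_s)^2\preceq\Phi(A_s^2)$ gives $\sum_s\|L_sR\|_2^2\le1$. We also have
$$\sum_s\|RB_s\|_2^2\le(1+\delta)^2,\qquad\sum_s\mathrm{tr}\big((L_sR)^*RB_s\big)=\sum_s\omega(A_sB_s)\ge1-3\delta.$$
Hence $\sum_s\|L_sR-RB_s\|_2^2\le9\delta$.

Let $D_s=L_s-B_s$. The sum of $L_sR-RB_s$ and its adjoint is $D_sR+RD_s$. Since $\mathrm{tr}(D_sRD_sR)\ge0$, we have $\|D_sR\|_2\le\|D_sR+RD_s\|_2$. It follows that $\|\Phi(A)-B\|_\omega\le6\sqrt\delta$, and likewise $\|\Phi'(A)-C\|_\omega\le6\sqrt\delta$.

Both $\Phi(A)$ and $\Phi'(A)$ are therefore within $7\sqrt\delta$ of $A$. Their inner product is $\psi(\sum_sA_s\otimes A_s)$, and the lemma follows. $\Box$

The *double* of $X$ is the family $X'=(X(\gamma)+X(\gamma'))/2$, where $\gamma'$ is a new system. It has degree $d$ in $2n$ generators, and
$$\mathrm{lin}(X')\le\mathrm{lin}(X),\qquad\mathrm{col}(\nabla X')\le\mathrm{col}(\nabla X)/\sqrt2.\tag{6}$$

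**Lemma 3.4** *Let $d\ge2$ be even, $X\ne0$, and $\mu=\mathrm{col}(\nabla X)/\mathrm{col}(X)$. Then*
$$\mathrm{col}(X')\ge\big(1-O(\mu^{1/(d+2)})\big)\,\mathrm{col}(X).$$

**Proof:** We may assume that $\mu$ is small and that $\mathrm{col}(X)=\|X\|_\varphi=1$. Put $\epsilon=\mu^{2/(d+2)}$. Apply to $\gamma$ and two new systems an orthogonal 3 by 3 matrix with first column $(\sqrt{1-2\epsilon},\sqrt\epsilon,\sqrt\epsilon)$. This gives three mutually anticommuting Majorana systems $a,b,c$, whose even polynomials form three commuting algebras.

By (5), each of
$$A=X(a),\qquad B=\epsilon^{-d/2}X(b),\qquad C=\epsilon^{-d/2}X(c)$$
is within $O(\epsilon+\epsilon^{-d/2}\mu)=O(\epsilon)$ of $X(\gamma)$ in the seminorm of $\omega=\varphi\circ E$. By Lemma 3.3, the operator $\sum_sX_s(\gamma)X_s(\gamma')$ has an eigenvalue at least $1-O(\sqrt\epsilon)$. Finally, $(X'_s)^2\succeq X_s(\gamma)X_s(\gamma')$, because the two factors commute. $\Box$

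### 3.3 The inequality

**Theorem 3.5** *Every family $X$ of degree $d$ satisfies*
$$\mathrm{col}(X)\asymp\max\{\mathrm{lin}(\nabla^kX):\ 0\le k\le d,\ d-k\text{ even}\}.$$
*Equivalently, (4) holds.*

**Proof:** By Lemma 3.1, $\mathrm{lin}(\nabla^kX)\le\mathrm{col}(\nabla^kX)\le\mathrm{col}(X)$. For the other direction we use induction on $d$, the case $d=0$ being trivial. In view of Lemma 3.2, it suffices to show that for even $d\ge 2$,
$$\mathrm{col}(X)\lesssim\mathrm{lin}(X)+\mathrm{col}(\nabla X).$$
Assume that $\mathrm{col}(X)=1$ and that $\mathrm{col}(\nabla X)$ is below a sufficiently small constant depending on $d$. We show that $\mathrm{lin}(X)\ge1/2$.

Double $X$ repeatedly. By (6) the gradients decay geometrically, so the losses in Lemma 3.4 are dominated by a geometric series with small sum. By induction on the number of doublings, $\mathrm{col}$ never drops below $1/2$.

After $\ell$ doublings we have the average $\bar X$ of $m=2^\ell$ commuting copies of $X$. The rest is a standard mean field limit (compare [8]), in which the error terms may depend on $X$. The operators $\bar X_s$ are bounded uniformly in $m$, and their commutators have norm $O(1/m)$. Hence, for a uniformly random unit vector $u$ and a fixed integer $p$,
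$$\mathbb E\Big(\sum_su_s\bar X_s\Big)^{2p}=\big(\mathbb E\,u_1^{2p}\big)\Big(\sum_s\bar X_s^2\Big)^p+O(1/m).$$
By (6), the left side has norm at most $\mathrm{lin}(X)^{2p}$. Letting $m\to\infty$ gives $\mathrm{lin}(X)\ge\frac12(\mathbb E\,u_1^{2p})^{1/2p}$, and the right side tends to $1/2$ as $p\to\infty$. $\Box$

Part (ii) of the next corollary is a fermionic analogue of Latała's upper bound for the moments of a Gaussian chaos [12].

**Corollary 3.6** *Let $T\in\Lambda^d$.*

*(i) If $d$ is odd, then $\|\gamma(T)\|\asymp\max\|\gamma(T(\Gamma))\|$, where $\Gamma$ ranges over unit tensors of odd order at most $d$.*

*(ii) If $d$ is even, then $\|\gamma(T)\|\lesssim\max\,n^{r/2}|\langle T,\Gamma_1\otimes\dots\otimes\Gamma_r\rangle|$, where the maximum is over all $r$ and all unit tensors $\Gamma_i$ of positive even orders summing to $d$.*

**Proof:** Part (i) is the theorem for a family with one member. For (ii), note that $\gamma(T)$ equals $\sum_j\gamma_j\gamma(T_j)$ up to a phase, so $\|\gamma(T)\|\le\sqrt n\,\mathrm{col}((\gamma(T_j))_j)$. By the theorem, this is $O(\sqrt n\,\|\gamma(T(\Gamma_1))\|)$ for some unit tensor $\Gamma_1$ of positive even order. Now use induction. $\Box$

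## 4 Approximating the norm in degree four

Two quadratic monomials sharing one index anticommute, and so do two cubic monomials sharing zero or two indices. Expanding the squares therefore gives, for $X\in\Lambda^2$ and $T\in\Lambda^3$,
$$\gamma(X)^2=2|X|^2+\gamma(\mathrm{Alt}\,X\otimes X),\qquad\gamma(T)^2=6|T|^2+9\gamma\Big(\mathrm{Alt}\sum_jT_j\otimes T_j\Big).\tag{7}$$
The absence of terms of degree six underlies Erdahl's representability conditions [7], and is also used in [6] and [10].

For every state $\varphi$ there is a matrix $G\in\Lambda^2$ with $\|G\|\le1$ and $\varphi(\gamma(X))=\langle X,G\rangle$ for all $X\in\Lambda^2$. Conversely, every such $G$ comes from an efficiently preparable *Gaussian state*, for which Wick's formula gives $\varphi(\gamma(J))=3\langle J,G\otimes G\rangle$; see [4], [5].

### 4.1 Decomposing the moments

**Proposition 4.1** *Let $\varphi$ be a state, and define $M\in\Lambda^4$ by $\varphi(\gamma(J))=\langle J,M\rangle$. Then*
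$$M=3\,\mathrm{Alt}\sum_sG_s\otimes G_s+\Gamma,$$
*where $G_s\in\Lambda^2$, $\sum_sG_sG_s^T\preceq O(1)I$, and $|\Gamma(u)|\lesssim|u|$ for all $u$. Consequently $\|\gamma(J)\|\lesssim\alpha(J)+\beta(J)$.*

**Proof:** Regard $M$ as an operator on $\Lambda^2$. Put $P=2I+M$ and $|X|_P^2=\langle X,PX\rangle$. By (7), $|X|_P^2=\varphi(\gamma(X)^2)\ge0$. Fix a unit vector $u$. The Hermitian part of $\mathrm i\gamma(u)\gamma(T)$ is $\gamma(\mathrm{Alt}\,u\otimes T)$, so Cauchy–Schwarz and (7) give
$$\langle u\otimes T,M\rangle^2\le\varphi(\gamma(T)^2)\le9\sum_j|T_j|_P^2\qquad(T\in\Lambda^3).\tag{8}$$

Theorem 3.5 with $d=2$ shows that every positive semidefinite $S$ on $\Lambda^2$ satisfies
$$\mathrm{Tr}(SP)\lesssim\mathrm{Tr}\,S+\max_{G\in\Lambda^2,\ \|G\|\le1}\langle G,SG\rangle.$$
By the minimax theorem, there is a random $G\in\Lambda^2$ with $\|G\|\le1$ such that
$$P\preceq O(1)(I+N),\qquad N=\mathbb E\,G\otimes G.\tag{9}$$

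Put $L=N(I+N)^{-1}$, and define matrices $G_s\in\Lambda^2$ by
$$\sum_sG_s\otimes G_s=Q:=PL^{1/2}(I+L^{1/2}PL^{1/2})^{-1}L^{1/2}P.$$
For $X\in\Lambda^2$, let $Z$ minimize $|X-L^{1/2}Z|_P^2+|Z|^2$, and put $Y=L^{1/2}Z$. We call $(Y,Z)$ the *fit* of $X$. The normal equations give
$$PY=QX,\qquad|Y|_P^2+|Z|^2=\langle X,QX\rangle.\tag{10}$$
Comparing with the choice $Z=L^{1/2}X$, for which $X-L^{1/2}Z=(I+N)^{-1}X$, and using (9), we get
$$|X-Y|_P^2+|Z|^2\lesssim|X|^2.\tag{11}$$

We need two estimates for an arbitrary sequence $Y_j=L^{1/2}Z_j$, $1\le j\le n$. Write $\mathbf Y=\sum_je_j\otimes Y_j$ and $|\mathbf Z|^2=\sum_j|Z_j|^2$. Let $R_s$ be the images under $L^{1/2}$ of an orthonormal basis of $\Lambda^2$. Then $Y_k=\sum_s(z_s)_kR_s$ for vectors $z_s\in\mathbb R^n$ with $\sum_s|z_s|^2=|\mathbf Z|^2$.

Taking partial traces in $\sum_sR_s\otimes R_s=L\preceq N$ gives $\sum_sR_sR_s^T\preceq I$. So for any matrix $F$ with rows $f_k$ and $\|F\|\le1$,
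$$\Big|\sum_kY_kf_k\Big|=\Big|\sum_sR_sF^Tz_s\Big|\le|\mathbf Z|.\tag{12}$$
Let $X_j$ be the antisymmetric part of $ue_j^T$. The case $F=I$ yields the first estimate:
$$\sum_j\langle X_j,PY_j\rangle=\langle u\otimes\mathbf Y,M\rangle+O(|\mathbf Z|).\tag{13}$$
Next, $3(\mathrm{Alt}\,\mathbf Y)_j=Y_j+Y_j'$, where $(Y_j')_{kl}=(Y_k)_{lj}-(Y_l)_{kj}$. If $G\in\Lambda^2$ has rows $g_k$, then $\langle G,Y_j'\rangle=-2(\sum_kY_kg_k)_j$. Also $\sum_j|Y_j'|^2\le4|\mathbf Z|^2$, since $L\preceq I$. Thus (9) and (12) yield the second estimate:
$$\sum_j|Y_j'|_P^2\lesssim|\mathbf Z|^2.\tag{14}$$

First let $(Y_j,Z_j)$ be the fit of $X_j$, and put $h=\sum_s|G_s^Tu|^2=\sum_j\langle X_j,QX_j\rangle$. By (10), $h$ is the left side of (13). Apply (8) to $\mathrm{Alt}\,\mathbf Y$ and use (14). This gives
$$h\lesssim\Big(\sum_j|Y_j|_P^2+|\mathbf Z|^2\Big)^{1/2}=\sqrt h.$$
Hence $h\lesssim1$, which is the required bound on $\sum_sG_sG_s^T$.

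Now put $\Gamma=M-3\,\mathrm{Alt}\,Q$. Given $T\in\Lambda^3$, let $(Y_j,Z_j)$ be the fit of $T_j$, so that $|\mathbf Z|\lesssim|T|$ by (11). The antisymmetry of $T$ gives $\langle u\otimes T,\mathrm{Alt}\,Q\rangle=\sum_j\langle X_j,QT_j\rangle$. By (10) and (13),
$$\langle u\otimes T,\Gamma\rangle=\langle u\otimes(T-3\,\mathrm{Alt}\,\mathbf Y),M\rangle+O(|T|).$$
The slices of $T-3\,\mathrm{Alt}\,\mathbf Y$ are $T_j-Y_j-Y_j'$. By (8), (11) and (14), the right side is $O(|T|)$. Therefore $|\Gamma(u)|\lesssim1$. $\Box$

### 4.2 Rounding to a Gaussian state

**Lemma 4.2** *One can efficiently find a Gaussian state $\varphi$ with $|\varphi(\gamma(J))|\ge\frac3{32}\alpha(J)$.*

**Proof:** We follow [2] and [14]. Take an optimal solution of (1), and put $G=\sum_s\epsilon_sG_s$, with four-wise independent signs from a sample space of polynomial size. The Hermitian matrices $A_s=\mathrm iG_s$ satisfy $\sum_sA_s^2\preceq I$ and $\sum_{s,t}A_sA_tA_sA_t\preceq\sum_{s,t}A_sA_t^2A_s$. Hence $\mathbb E(\mathrm iG)^4\preceq3I$.

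Obtain $\hat G\in\Lambda^2$ by truncating the eigenvalues of $\mathrm iG$ to $[-4,4]$. Since $|x|-4\le x^2/16$, the matrices $X=G-\hat G$ and $Y=G+\hat G$ satisfy $\mathbb E\,XX^T\preceq a^2I$ and $\mathbb E\,YY^T\preceq b^2I$, with $a=\sqrt3/16$ and $b=2$. Both random matrices $(X/a\pm Y/b)/2$ thus give feasible solutions of (1). By polarization,
$$\big|\mathbb E\langle J,G\otimes G-\hat G\otimes\hat G\rangle\big|=\big|\mathbb E\langle J,X\otimes Y\rangle\big|\le2ab\,\alpha(J)\le\alpha(J)/2.$$
So some sample point has $|\langle J,\hat G\otimes\hat G\rangle|\ge\alpha(J)/2$. Take the Gaussian state of $\hat G/4$. $\Box$

### 4.3 Constructing new states

We now round program (2). Normalize $\beta(J)=1$, and let $\Gamma$ be an optimal solution. The first step assigns weights to the coordinates. Given weights $w_1,\dots,w_n$, let $J_i^{\le}$ be the restriction of $J_i$ to the coordinates of weight at most $w_i$.

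**Lemma 4.3** *After an orthogonal change of basis, there are positive weights $w_i$, an integer $p$ with $w_1\ge\dots\ge w_p$, and tensors $T^1,\dots,T^p\in\Lambda^3$ with the following properties. Each $T^i$ is supported on the coordinates of weight at most $w_i$, and*
$$\sum_{i\le p}\langle T^i,J_i^{\le}\rangle\ge\frac18,\qquad\sum_i\frac{|J_i^{\le}|^2}{w_i}\le1,\qquad\sum_{i\le m\le p}w_i\kappa_{mi}\lesssim1,\tag{15}$$
*where $\kappa_{mi}=\langle T^m,T^i\rangle^2+|\sum_jT^m_j\otimes T^i_j|^2$. All of these can be found efficiently.*

**Proof:** By duality, $J=\mathrm{Alt}\,K$ for a tensor $K$ that has trace norm 1 as an $n$ by $n^3$ matrix. Put $W_0=(KK^T)^{1/2}+I/n$. Define a positive linear map on $n$ by $n$ matrices by
$$\Psi(W)_{jj'}=\sum_{i,i',k,l}W_{ii'}\Gamma_{ijkl}\Gamma_{i'j'kl}.$$
The constraint in (2) gives $\mathrm{Tr}\,\Psi(W)\le\mathrm{Tr}\,W$ for $W\succeq0$. Thus $W_1=\sum_{k\ge0}2^{-k}\Psi^k(W_0)$ has trace at most 4, and $\Psi(W_1)\preceq2W_1$. Round its eigenvalues up to powers of 2 to obtain a matrix $W$. Then
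$$W\succeq W_0,\qquad\mathrm{Tr}\,W\le8,\qquad\Psi(W)\preceq4W.$$
Work in an eigenbasis of $W$, with eigenvalues $w_i$. By convexity,
$$\sum_{i,j,k,l}\frac{J_{ijkl}^2}{\max(w_i,w_j,w_k,w_l)}\le\sum_{i,j,k,l}\frac{K_{ijkl}^2}{w_i}\le\mathrm{Tr}(W_0^{-1}KK^T)\le1.$$
This proves the second inequality in (15).

If $w_j,w_k,w_l\le w_i$, let $T^i_{jkl}$ be $\Gamma_{ijkl}$ divided by the number of indices among $i,j,k,l$ that have weight $w_i$. Otherwise put $T^i_{jkl}=0$. By symmetry,
$$\sum_{i\le n}\langle T^i,J_i^{\le}\rangle=\langle\Gamma,J\rangle/4=1/4.$$

On each eigenspace of $W$, the map $e_i\mapsto T^i$ extends to a linear contraction $u\mapsto T^u$ that does not depend on the choice of eigenbasis. Choose the basis of each eigenspace so as to diagonalize the quadratic form
$$z(u)=\sum_iw_i\langle\Gamma_i,T^u\rangle^2.$$
Call an index $m$ *bad* if $z(e_m)>2^{10}w_m$.

On the eigenspace with eigenvalue $w$, the form $z$ equals $|W^{1/2}Fu|^2$ for a contraction $F$. By the min-max principle, this eigenspace has at most $\#\{i:w_i>2^{10}w\}$ bad indices. Summing over the powers of two $w$, the total weight of the bad indices is at most $2^{-9}\,\mathrm{Tr}\,W\le1/64$. By Cauchy–Schwarz, they contribute at most $1/8$ to $\sum_i\langle T^i,J_i^{\le}\rangle$. Number the remaining indices $1,\dots,p$ in order of decreasing weight. This proves the first inequality.

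For the third, it suffices to show that each $m\le p$ satisfies
$$\sum_{i:\,w_i\ge w_m}w_i\kappa_{mi}\lesssim w_m.$$
Consider the first term of $\kappa_{mi}$. If $w_i>w_m$, then $\langle T^m,T^i\rangle=\langle T^m,\Gamma_i\rangle$, so these indices contribute at most $z(e_m)\le2^{10}w_m$. The indices with $w_i=w_m$ contribute at most $w_m$, as $u\mapsto T^u$ is a contraction.

The second term is $\sum_{k,l}|T^i(v^{kl})|^2$, where $v^{kl}=(T^m_{jkl})_j$ and $\sum_{k,l}|v^{kl}|^2\le1$. Split each $v^{kl}$ into its part on the coordinates of weight $w_m$ and its part on those of smaller weight. For either part $v$, the divisor in the definition of $T^i_{jk'l'}$ is constant as $j$ ranges over the support of $v$. Hence $|T^i(v)|\le|\Gamma_i(v)|$, and
$$\sum_{i:\,w_i\ge w_m}w_i|T^i(v)|^2\le v^T\Psi(W)v\le4w_m|v|^2.$$
So the second terms contribute at most $8w_m$. $\Box$

**Proposition 4.4** *Every $J\in\Lambda^4$ satisfies $\|\gamma(J)\|\gtrsim\beta(J)$.*

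**Proof:** Keep the normalization and notation above. Take three mutually anticommuting Majorana systems $a,b,\sigma$, and put $\tau_m=b(T^m)$. For a small $\theta>0$ and independent uniform bits $\epsilon_m\in\{0,1\}$, define the unitaries
$$U_m=\exp(\theta\epsilon_m\tau_m\sigma_m)=\cos(\theta\epsilon_m\tau_m)+\sin(\theta\epsilon_m\tau_m)\sigma_m.$$
Define a state by
$$\varphi(Y)=\mathbb E\,\mathrm{tr}\big(\rho\,U_1^*\cdots U_p^*\,Y\,U_p\cdots U_1\big),\qquad\rho=\prod_{j\le n}(1+\mathrm ia_j\sigma_j).$$
Thus the heavy indices are processed first. On polynomials in $b$, the state $\varphi$ agrees with $\mathrm{tr}$.

Let $Y$ be an odd polynomial in $b$. We compute $\varphi(\mathrm ia_iY)$. Only the term $\mathrm ia_i\sigma_i$ of $\rho$ contributes, so
$$\varphi(\mathrm ia_iY)=\mathbb E\,\mathrm{tr}(\sigma_iU_1^*\cdots U_p^*YU_p\cdots U_1).$$
This is zero for $i>p$. For $i\le p$, the unitaries $U_m$ with $m<i$ commute with $\sigma_i$ and cancel. Moreover,
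$$U_i\sigma_iU_i^*=\cos(2\theta\epsilon_i\tau_i)\sigma_i+\sin(2\theta\epsilon_i\tau_i),$$
and only the sine contributes to the trace.

For $m>i$, only the part of $U_m^*YU_m$ that is free of $\sigma_m$ contributes. When $\epsilon_m=1$, this part is
$$\cos(\theta\tau_m)Y\cos(\theta\tau_m)-\sin(\theta\tau_m)Y\sin(\theta\tau_m)=\cos(\theta\Delta_m)Y,$$
where $\Delta_mY=\tau_mY+Y\tau_m$. The map $\Delta_m$ is self-adjoint for the trace inner product. Averaging over $\epsilon_m$ gives the map $A_m=\cos^2(\theta\Delta_m/2)$, which preserves odd polynomials. Altogether,
$$\varphi(\mathrm ia_iY)=\mathrm{tr}(\xi_iY),\qquad\xi_i=\tfrac12A_p\cdots A_{i+1}\sin(2\theta\tau_i).\tag{16}$$
Because of the order chosen, $\xi_i$ involves only generators $b_j$ with $w_j\le w_i$.

We claim that $\xi_i$ is close to $\theta\tau_i$. If $0\preceq A\preceq I$ on a Hilbert space, the spectral theorem and convexity give
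$$\|x-Ay\|^2=\|(I-A)x+A(x-y)\|^2\le\langle x,(I-A)x\rangle+\|x-y\|^2.$$
This is a form of the noncommutative union bound of Sen [17]. Apply it repeatedly with $x=\tau_i$, using $I-A_m\preceq\theta^2\Delta_m^2/4$. Together with $|\sin t-t|\le t^2/2$, this gives
$$\|\xi_i-\theta\tau_i\|_2\le\theta^2\Big(\sum_{m=i}^p\|\Delta_m\tau_i\|_2^2\Big)^{1/2}\lesssim\theta^2\Big(\sum_{m=i}^p\kappa_{mi}\Big)^{1/2}.\tag{17}$$
The last step follows by polarizing the second identity in (7).

Let $f(\vartheta)$ be the value of $\varphi$ on $\gamma(J)$ when $\gamma=b\cos\vartheta+a\sin\vartheta$. It is a trigonometric polynomial of degree at most four, with $|f|\le\|\gamma(J)\|$ and $f(0)=0$. By (16) and the observation following it,
$$f'(0)=4\sum_i\varphi(\mathrm ia_i\,b(J_i))=4\sum_{i\le p}\mathrm{tr}\big(\xi_i\,b(J_i^{\le})\big).$$
Using (17), Cauchy–Schwarz and (15), we obtain
$$f'(0)\ge24\theta\sum_{i\le p}\langle T^i,J_i^{\le}\rangle-O(\theta^2)\Big(\sum_{i\le m\le p}w_i\kappa_{mi}\Big)^{1/2}\Big(\sum_i\frac{|J_i^{\le}|^2}{w_i}\Big)^{1/2}\ge3\theta-O(\theta^2).$$
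For a small absolute constant $\theta$, this is at least $\theta$. Bernstein's inequality now gives $\|\gamma(J)\|\ge\theta/4$. $\Box$

### 4.4 The algorithms

**Theorem 4.5** *Every $J\in\Lambda^4$ satisfies $\|\gamma(J)\|\asymp\alpha(J)+\beta(J)$, with absolute constants. Moreover:*

*(i) A deterministic polynomial time algorithm approximates the norm of any Hermitian polynomial of degree at most four within an absolute constant factor.*

*(ii) Given $J\in\Lambda^4$, a quantum polynomial time algorithm prepares a state $\varphi$ with $|\varphi(\gamma(J))|\gtrsim\|\gamma(J)\|$.*

**Proof:** The inequality follows from Proposition 4.1, Lemma 4.2 and Proposition 4.4. Programs (1) and (2) can be solved in polynomial time to an additive error that is negligible compared with $|J|\le\beta(J)$. Together with Lemma 2.1, this proves (i).

For (ii), use Lemma 4.2 if $\alpha(J)\ge\beta(J)$. Otherwise normalize $\beta(J)=1$, so that $\|\gamma(J)\|\lesssim1$, and use the state of Proposition 4.4. Bernstein's inequality gives $|f''|\le16\|\gamma(J)\|$. Hence $f(\vartheta)\ge\theta\vartheta-O(\vartheta^2)$, which is a positive constant for a small absolute $\vartheta>0$.

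The initial state $\rho$ and the rotations of the generators are Gaussian. Each $U_m$ is the evolution, for constant time, under a quartic Hamiltonian with polynomially many bounded coefficients. All of them can be implemented to inverse polynomial accuracy in polynomial time [13]. $\Box$

## 5 Concluding remarks

- Although degree five is hard, it has short classical certificates. By Corollary 3.6(i), the norm of a homogeneous quintic is witnessed, up to an absolute constant, by a single unit tensor $\Gamma$. The witness is checked by applying Theorem 4.5 to $T(\Gamma)$. For every sufficiently large constant gap, the corresponding promise problem is therefore NP-complete. By (4), sums of squares of homogeneous quartics or quintics have such certificates too.

- By duality, (3) describes the symmetric convex hull of the four-point functions of all fermionic states, up to an absolute constant, by explicit semidefinite constraints.

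- Our algorithms concern the norm, and do not choose which end of the spectrum they approximate. A constant factor for the largest eigenvalue alone is quasi-NP-hard already for commuting terms [3]. We also do not treat the restriction to a fixed number of particles.

- We have not proved an analogue of (3) in even degree six or more, where Corollary 3.6(ii) is only an upper bound. We conjecture that the norm of $\gamma(T)$ is then of the order of the maximum of $|\langle T,\Gamma_1\otimes\dots\otimes\Gamma_r\rangle|$, over tensors of even order all of whose matrix flattenings are contractions. This would give classical certificates in every fixed degree.

- We have not tried to optimize the constants. It would be interesting to determine the best ratio achievable in polynomial time in degree four.
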